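\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\def\endpf{\hfill\hbox{\vrule height1.5ex width.5em}}
\def\dv{\operatorname{div}}
\def\tr{\operatorname{tr}}
\def\dist{\operatorname{dist}}
\def\ee{{\rm e}}
\def\eps{\varepsilon}
\def\HS{{\rm HS}}
\begin{document}
\title{Large spectral gaps for generic planar conductivities, and periodic parabolic systems under large perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract.} On every bounded planar domain with $C^2$ boundary, we prove that the Dirichlet eigenvalues of $-\dv(a\nabla)$ have infinitely many gaps $\lambda_{k+1}-\lambda_k>\lambda_k^{\eta}$, with $\eta>0$, for a generic conductivity $a$. Here generic refers to a dense $G_\delta$ set in the $C^{1,\alpha}$ closure of the smooth conductivities, $0\le\alpha<1/2$. For such a conductivity, consider the parabolic system perturbed by a bounded time-periodic potential of arbitrary size. Its Floquet solutions are complete. A periodic solution can always be restored by a control which acts at the start of each period and lies in a fixed finite dimensional space. This space depends on the bound for the potential, but not on the potential itself or on the period $T\ge1$.

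\section{Introduction}

Throughout, $\Omega\subset{\bf R}^2$ is a bounded connected open set with $C^2$ boundary, $Q=\Omega\times(0,T)$ and $\Sigma=\partial\Omega\times(0,T)$. We study
\[
y_t+L_0y+e(x,t)y=f\ \text{ in }Q,\qquad y=0\ \text{ on }\Sigma,\tag{1.1}
\]
where $L_0y=-\dv(a(x)\nabla y)+c(x)y$. The data are real and satisfy:

\smallskip
\noindent(I): the conductivity $a$ is a Lipschitz, symmetric, positive definite matrix function on $\overline\Omega$;

\noindent(II): $c\in L^\infty(\Omega)$, $e\in L^\infty(Q)$ and $f\in L^2(Q)$.
\smallskip

\noindent Solutions are weak solutions in $C([0,T];L^2(\Omega))\cap L^2(0,T;H^1_0(\Omega))$. A solution is periodic if $y(0)=y(T)$. Let $\lambda_1\le\lambda_2\le\cdots$ be the Dirichlet eigenvalues of $L_0$, with real orthonormal eigenfunctions $X_j$. We write $P_K$ for the orthogonal projection onto ${\rm span}\{X_1,\dots,X_K\}$.

The potential $e$ can destroy the periodic solutions of (1.1). Lei \cite{Lei} proved that, when $e$ is small, they can be recovered by a control from a fixed finite dimensional space, and asked what happens when $e$ is large. Behind this lies a more basic question: does a fixed finite set of modes govern (1.1) under all perturbations of a given size and over arbitrarily long times? The number of modes used in \cite{Lei} depends on $T$. In the feedback theory of \cite{WX} the finite dimensional space depends on $e$. In \cite{PR} it does not, but the amplitudes are arbitrary functions of time and act at all times.

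The classical way to separate low modes from high modes for all time is through the following property.

\medskip
{\bf Definition 1.1.} {\it $L_0$ has large gaps if $\limsup_{k\to\infty}(\lambda_{k+1}-\lambda_k)=\infty$.}
\medskip

This is the standard hypothesis in the Floquet theory of parabolic equations \cite{Ku} and in the theory of inertial manifolds \cite{MS,Ze}. For abstract parabolic equations, both theories can fail without it \cite{EKZ}. It always holds on an interval; see \cite{CLM} for the Floquet theory in that case.

The plane is the borderline case, because Weyl's law makes the mean gap tend to a positive constant. The planar examples with large gaps that we know from the literature have explicit spectra. The main ones are rectangles whose squared aspect ratio is rational \cite{Ri,MS}. The general problem is discussed in \cite{Ze}. Our main result is that large gaps are generic on every planar domain, and that they even grow like a power.

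For $0\le\alpha<1$, let ${\cal C}^\alpha$ be the set of conductivities that are limits of smooth ones in $C^{1,\alpha}(\overline\Omega)$, where $C^{1,0}=C^1$. It is an open subset of a Banach space, and its elements satisfy (I).

\medskip
{\bf Theorem 1.1.} {\it Let $0\le\alpha<1/2$ and $0<\eta<(1-2\alpha)/36$. There is a dense $G_\delta$ set of conductivities $a\in{\cal C}^\alpha$ such that, for every $c\in L^\infty(\Omega)$,
\[
\limsup_{k\to\infty}\frac{\lambda_{k+1}-\lambda_k}{\lambda_k^{\eta}}=\infty.\tag{1.2}
\]
In particular, $L_0$ has large gaps. The same holds within the class of scalar conductivities in ${\cal C}^\alpha$.}
\medskip

Thus the hypothesis of the next three theorems holds after an arbitrarily $C^1$-small change of any $C^1$ conductivity. One change serves for all bounded potentials and all periods.

\medskip
{\bf Theorem 1.2.} {\it Suppose that $L_0$ has large gaps, and let $M>0$. There are an integer $K$ and a time $\tau\in(0,1/2]$, depending only on $L_0$, $\Omega$ and $M$, with the following property. For all $T\ge1$, $\|e\|_{L^\infty(Q)}\le M$, $f\in L^2(Q)$ and $d\in{\bf R}^K$, there is exactly one pair $(u,y)$ with $u\in{\rm span}\{X_1,\dots,X_K\}$ and
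\[
\left\{\begin{array}{ll}
y_t+L_0y+ey=f+\chi_{(0,\tau)}(t)u(x)&\text{in }Q,\\
y=0&\text{on }\Sigma,\\
\langle y(0),X_j\rangle=d_j&\text{for }j\le K,\\
y(0)=y(T).
\end{array}\right.\tag{1.3}
\]
If $y_0$ is a periodic solution of (1.1) with $e=0$, and $d_j=\langle y_0(0),X_j\rangle$, then
\[
\|u\|+\sup_{[0,T]}\|y-y_0\|+\|\nabla(y-y_0)\|_{L^2(Q)}\le C(L_0,\Omega,M,T)\,\|ey_0\|_{L^2(Q)}.\tag{1.4}
\]}

The control in (1.3) is switched off at time $\tau$. Section 4 shows that a control which stays constant over the whole period, as in \cite[Theorem 1.1]{Lei}, cannot in general handle large perturbations.

Next, extend $e$ periodically in time. Let $U:y(0)\mapsto y(T)$ be the period map of (1.1) with $f=0$, acting on complex $L^2(\Omega)$. The Floquet solutions are those which start from generalized eigenvectors of $U$ with nonzero eigenvalue.

\medskip
{\bf Theorem 1.3.} {\it Suppose that $L_0$ has large gaps. For every $T>0$ and every $e\in L^\infty(Q)$ there are $K_i\to\infty$ and $r_i\to0$ such that the Riesz projections $\Pi_i$ of $U$ for the regions $\{|z|>r_i\}$ satisfy $\|\Pi_i-P_{K_i}\|\to0$. Hence the initial values of the Floquet solutions span a dense subspace of $L^2(\Omega)$, and no nonzero solution with $f=0$ decays faster than every exponential.}
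\medskip

That large gaps imply completeness goes back to Miloslavskii; see \cite[Chapter 5]{Ku}. We include a short proof. The new point is that, by Theorem 1.1, the conclusion holds generically in the plane, for all bounded potentials at once. In the same way, Theorem 1.1 and the spectral gap theorem (see \cite{Ze}) give an inertial manifold for $y_t+L_0y=g(y)$, for generic $a$ and every globally Lipschitz $g$.

Finally, the control can be confined to a subregion. Here we obtain existence only.

\medskip
{\bf Theorem 1.4.} {\it Suppose that $L_0$ has large gaps. Let $M>0$, and let $\omega\subset\Omega$ be open and nonempty. There are an integer $K$ and $\tau\in(0,1/2]$, depending only on $L_0,\Omega,\omega,M$, with the following property. For all $T\ge1$, $\|e\|_{L^\infty(Q)}\le M$ and $f\in L^2(Q)$, there is $u\in{\bf R}^K$ such that
\[
y_t+L_0y+ey=f+\chi_\omega(x)\chi_{(0,\tau)}(t)\sum_{j=1}^Ku_jX_j(x)\ \text{ in }Q,\qquad y=0\ \text{ on }\Sigma\tag{1.5}
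\]
has a periodic solution.}
\medskip

The proof of Theorem 1.1 is variational. We perturb $a$ on the scale of one wavelength, and minimize a spectral sum with a concave corner at a chosen energy. Any single eigenvalue can be moved at a definite speed. On the other hand, in the plane each perturbation has little effect on most of the nearby eigenvalues. Together these facts keep the spectrum of a minimizer away from the corner.

The idea that minimizing an energy opens a gap comes from the Peierls instability \cite{Pe} and from the theorem on unfilled shells of Bach, Lieb, Loss and Solovej \cite{BLLS}. Our spectral sum is a difference of a sharp and a smoothed energy, like Strutinsky's shell correction \cite{St}. The method does not decide whether the Laplacian of a given domain has large gaps. It also does not reach generic smooth conductivities or higher dimensions, and we do not expect the exponent $\eta$ to be optimal.

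Section 2 contains the proof of Theorem 1.1, and Section 3 those of Theorems 1.2 and 1.3. The example is in Section 4, and Theorem 1.4 is proved in Section 5.

\section{Small perturbation of the conductivity}

Theorem 1.1 follows from a statement about a single gap.

\medskip
{\bf Proposition 2.1.} {\it Let $a$ be a conductivity that is smooth in a neighborhood of $\overline\Omega$, and let $0<\kappa<1/18$. There is a constant $C$ with the following property. For every large $m$ there are a real number $n\in[m,2m]$ and a smooth positive function $\sigma$ such that
\[
\|\sigma-1\|_{C^j(\overline\Omega)}\le Cn^{j-3/2+9\kappa},\qquad j=0,1,2,
\]
and $-\dv(\sigma a\nabla)$ has no Dirichlet eigenvalue in $[n^2+1,\ n^2+n^\kappa/C]$.}
\medskip

{\bf Proof of Theorem 1.1.} The term $c$ moves each eigenvalue by at most $\|c\|_\infty$, so we may take $c=0$. Let ${\cal G}_j$ be the set of $a\in{\cal C}^\alpha$ such that $\lambda_{k+1}-\lambda_k>j\lambda_k^\eta$ for some $k\ge j$. It is open, by the min-max principle.

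Choose $\kappa$ with $2\eta<\kappa<(1-2\alpha)/18$, and apply Proposition 2.1 to a smooth $a$. By interpolation,
\[
\|\sigma a-a\|_{C^{1,\alpha}}\le Cn^{\alpha-1/2+9\kappa}\longrightarrow0 .
\]
Since $\kappa>2\eta$, we have $\sigma a\in{\cal G}_j$ for large $m$. Thus ${\cal G}_j$ is dense, and Baire's theorem applies to $\bigcap_j{\cal G}_j$. If $a$ is scalar then so is $\sigma a$, which gives the last assertion. \endpf
\medskip

The rest of this section proves Proposition 2.1. Constants may depend on $a,\Omega,\kappa$, but not on $m$, which is always large. Let $A=-\dv(a\nabla)$. We use this letter both for the differential expression and for the Dirichlet operator. Put
\[
\eps=m^{-\kappa},\qquad\delta=\eps^4,\qquad W=m^{1/2}\eps^{-9}.\tag{2.1}
\]
Then $W=o(m)$ and $m\delta\to\infty$. The energy $\Lambda=n^2\in[m^2,2m^2]$ will be fixed in (2.7).

\medskip
{\bf The perturbations.} Let $Z=(0,1)^2$, and let $3Z$ be the concentric square of side $3$. Let ${\cal K}$ be the set of pairs $(a_0,\psi)$, with $a_0\in a(\overline\Omega)$ a constant matrix and $\psi$ real, such that
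\[
-\dv(a_0\nabla\psi)=\psi\ \text{ in }3Z,\qquad\int_Z\psi^2=1,\qquad\int_{3Z}\psi^2\le36 .
\]
By interior estimates, ${\cal K}$ is compact when the functions $\psi$ are given the $C^1(\overline Z)$ topology.

For a pair in ${\cal K}$, the function $a_0\nabla\psi\cdot\nabla\psi$ is not constant on $Z$. To see this, change variables linearly so that $a_0=I$, and suppose $|\nabla\psi|\equiv k$. If $k=0$, the equation gives $\psi=0$ on $Z$, which is excluded. If $k>0$, then $\nabla^2\psi\,\nabla\psi=0$, so the Hessian has rank at most one and $|\nabla^2\psi|^2=(\Delta\psi)^2=\psi^2$. Hence
\[
0=\tfrac12\Delta|\nabla\psi|^2=|\nabla^2\psi|^2-|\nabla\psi|^2=\psi^2-k^2 .
\]
So $\psi$ is constant, which contradicts $k>0$.

By compactness there are $b_1,\dots,b_J\in C_c^\infty(Z)$, each of mean zero, and $\gamma\in(0,1/4]$ such that
\[
\max_l\Big|\int_Zb_l\;a_0\nabla\psi\cdot\nabla\psi\Big|\ge2\gamma\qquad\text{on }{\cal K}.\tag{2.2}
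\]

Call $Z_\nu=n^{-1}(\nu+Z)$, $\nu\in{\bf Z}^2$, a cell if $3Z_\nu$ lies in $\Omega$ at distance at least $\delta$ from $\partial\Omega$. The cells cover $\{x\in\Omega:\dist(x,\partial\Omega)\ge2\delta\}$ up to a null set. Let $S=\{x\in\Omega:\dist(x,\partial\Omega)<3\delta\}$, so that $|S|\le C\delta$. Choose a smooth $\theta$ with $0\le\theta\le1$ and $|\nabla^j\theta|\le C_j\delta^{-j}$, equal to $1$ within distance $2\delta$ of $\partial\Omega$ and to $0$ on $\Omega\setminus S$.

For a real vector $\xi=(\xi_0,(\xi_{\nu l}))$, with $\nu$ running over the cells, set
\[
r_\xi=\xi_0\theta+\sum_{\nu,l}\xi_{\nu l}\,b_l(nx-\nu),\qquad
q_\xi=2r_\xi-\Lambda^{-1}Ar_\xi,\qquad B_\xi=A-\Lambda+q_\xi .
\]
We shall see that adding the potential $q_\xi$ has almost the same effect as multiplying $a$ by $(1+r_\xi/\Lambda)^2$. We have
\[
\|q_\xi\|_\infty\le C_1|\xi|_\infty,\qquad\|r_\xi\|_{C^j}\le Cn^j|\xi|_\infty\quad(j=0,1,2).\tag{2.3}
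\]

The first lemma says that each eigenvalue can be moved.

\medskip
{\bf Lemma 2.2.} {\it Let $|\xi|_\infty\le W$. Let $\phi$ be a real normalized eigenfunction of $B_\xi$ with eigenvalue in $[-W,W]$. Then there is $\xi'$ with $|\xi'|_\infty\le1$ and $\int_\Omega q_{\xi'}\phi^2\ge\gamma$.}
\medskip

{\it Proof of Lemma 2.2:} If $\int\theta\phi^2\ge1/4$, take $\xi'_0=1$ and all other entries zero. Then $q_{\xi'}=2\theta+O((n\delta)^{-2})$, and the claim follows.

Otherwise the cells carry at least $3/4$ of the mass of $\phi^2$. Call a cell good if $\int_{3Z_\nu}\phi^2\le36\int_{Z_\nu}\phi^2$. The squares $3Z_\nu$ overlap at most nine times, so the other cells carry mass at most $1/4$. The good cells therefore carry mass at least $1/2$.

Let $q_{\nu l}=(2-\Lambda^{-1}A)[b_l(nx-\nu)]$. We claim that, for large $m$, every good cell satisfies
\[
\max_l\Big|\int q_{\nu l}\phi^2\Big|\ge2\gamma\int_{Z_\nu}\phi^2 .\tag{2.4}
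\]
Suppose this fails along a sequence $m\to\infty$. Rescale the offending cells to $Z$, and normalize $\phi$ in $L^2(Z)$. Since $A\phi=(n^2+O(W))\phi$, a subsequence converges in $L^2(Z)$ to some $\psi$, and the rescaled coefficients converge in $C^1$ to some $a_0$, with $(a_0,\psi)\in{\cal K}$. The normalized integrals in (2.4) converge to
\[
\int_Z\big(2b_l+\dv(a_0\nabla b_l)\big)\psi^2=2\int_Zb_l\;a_0\nabla\psi\cdot\nabla\psi .
\]
This contradicts (2.2), and (2.4) follows.

In each good cell, choose a maximizing $l$ and let $\xi'_{\nu l}$ be the sign of the corresponding integral. Set all other entries equal to zero, and sum (2.4). \endpf
\medskip

Let $E_\xi(w)$ be the spectral projection of $B_\xi$ for $[-w,w]$, and put $E(w)=E_0(w)$. We write $\|\cdot\|_\HS$ for the Hilbert--Schmidt norm. The next lemma is the main use of the dimension.

\medskip
{\bf Lemma 2.3.} {\it If $h=q_\xi$ with $\xi_0=0$ and $|\xi|_\infty\le1$, then}
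\[
\|E(n/\delta)\,h\,E(n/\delta)\|_\HS^2\le Cn^{1/2}\delta^{-3/2}\le C\eps^3W .
\]

{\it Proof of Lemma 2.3:} Each $b_l$ has mean zero, so it is the divergence of a vector field in $C_c^\infty(Z)$. Hence $h=n^{-1}\dv Y$, where $h$ and $Y$ are supported in the cells and $|h|+|Y|\le C$.

Dilate $\Omega$ by the factor $1/\delta$, keep the same letters for the dilated objects, and put $\mu=n\delta$. The new coefficients $a(\delta x)$ have uniformly bounded derivatives, and their first derivatives are $O(\delta)$. Now $h=\mu^{-1}\dv Y$. The supports of $h$ and $Y$ have area $O(\delta^{-2})$ and lie at distance at least $1$ from the boundary. The spectral window is contained in $\{|\sqrt A-\mu|\le1\}$.

Choose an even Schwartz function $\rho\ge0$ with $\rho\ge1$ on $[-1,1]$, whose Fourier transform is supported in a small fixed interval $(-t_0,t_0)$. Put
\[
R=\rho(\sqrt A-\mu)+\rho(\sqrt A+\mu)=\frac1\pi\int\hat\rho(t)\cos(\mu t)\cos(t\sqrt A)\,dt .
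\]
The eigenvalues of $R$ are nonnegative, and are at least $1$ in the window. So the square of the norm in the lemma is at most
\[
\tr(RhRh)=\iint R(x,y)^2h(x)h(y)\,dx\,dy .\tag{2.5}
\]
It suffices to bound (2.5) by $C\mu^{1/2}\delta^{-2}$.

Let $d=d(x,y)$ be the distance in the metric $a^{-1}$. By finite speed of propagation, for $y$ in the support of $h$ the kernel $R(x,y)$ is not affected by the boundary, and it vanishes for $d\ge t_0$. We use the Hadamard parametrix \cite[Sections 17.4--17.5]{Ho}. For $|t|<t_0$, it expresses the kernel of $\cos(t\sqrt A)$ as the sum of three parts:
\begin{itemize}
\item a smooth function $w_0(x,y)$ times the Euclidean kernel at distance $d$;
\item finitely many terms $w_j(x,y)|t|(t^2-d^2)_+^{j-3/2}$, with $j\ge1$ and $w_j$ smooth;
\item a bounded remainder.
\end{itemize}
All bounds are uniform in $\delta$. The last two parts are bounded in $L^1(dt)$. Absorbing a constant into $w_0$, we get
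\[
R(x,y)=w_0(x,y)\int_0^\infty\big[\rho(s-\mu)+\rho(s+\mu)\big]J_0(sd)\,s\,ds+O(1).
\]
The Bessel function satisfies $|J_0(z)|\le Cz^{-1/2}$ and $J_0(z)=(2/\pi z)^{1/2}\cos(z-\pi/4)+O(z^{-3/2})$. Therefore $|R|\le C(\mu/d)^{1/2}$, and
\[
R=(\mu/d)^{1/2}\,w\cos(\mu d-\pi/4)+O(1+\mu^{-1/2}d^{-3/2}),
\]
where $w=(2/\pi)^{1/2}w_0\hat\rho(d)$ is smooth.

By the first of these bounds, the region $d\le2\mu^{-1/2}$ contributes $O(\mu^{1/2}\delta^{-2})$ to (2.5). For $d\ge\mu^{-1/2}$ we have
\[
R^2=\frac{\mu w^2}{2d}(1+\sin2\mu d)+O(\mu^{1/2}d^{-1/2}+d^{-2}),\tag{2.6}
\]
and the error again contributes $O(\mu^{1/2}\delta^{-2})$. By a smooth dyadic partition, split $w^2/2d$ in this region into kernels $k_\ell$ supported where $d\asymp\ell$, with $\mu^{-1/2}\lesssim\ell\lesssim1$ and $|\nabla^jk_\ell|\le C_j\ell^{-1-j}$.

For the non-oscillating term of (2.6), integration by parts gives
\[
\Big|\mu\iint k_\ell\,h(x)h(y)\Big|=\Big|\iint Y(x)\cdot\nabla_xk_\ell\;h(y)\Big|\le C\delta^{-2}.
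\]
The sum over $\ell$ is $O(\delta^{-2}\log\mu)$.

For the oscillating term, we claim that the operator with kernel $k_\ell\,\ee^{\pm2i\mu d}$ has norm at most $C\ell(\mu\ell)^{-1/2}$ on $L^2$. Localize $x$ and $y$ to squares whose side is a small multiple of $\ell$. Each square interacts with boundedly many others. Rescale a pair of squares by $\ell$, which produces the factor $\ell$, and take the first axis along the line joining their centers. The phase becomes $\pm2\mu\ell\,\Phi$ with $\Phi=d/\ell$. This function has bounded derivatives and is $C^2$-close to the distance of a constant metric, so $|\partial_{x_2}\partial_{y_2}\Phi|\ge1/C$.

H\"ormander's theorem \cite[Theorem 2.1.1]{So} states that an oscillatory integral operator on ${\bf R}$, with frequency $\lambda$, smooth compactly supported amplitude and nonvanishing mixed derivative of the phase, has norm $O(\lambda^{-1/2})$. Apply it in $(x_2,y_2)$ for fixed $(x_1,y_1)$, and integrate. This proves the claim.

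The oscillating term thus contributes at most
\[
C\mu\sum_\ell\ell^{1/2}\mu^{-1/2}\|h\|_{L^2}^2\le C\mu^{1/2}\delta^{-2}.
\]
Finally, $\mu^{1/2}\delta^{-2}=n^{1/2}\delta^{-3/2}\le C\eps^3W$ by (2.1). \endpf
\medskip

{\bf The choice of the energy.} We return to the original scale. The Dirichlet heat kernel of $A$ is at most $C/t$ \cite{Da}. Taking $t=m^{-2}$, we see that the squares of the normalized eigenfunctions of $A$ with eigenvalue at most $3m^2$ have sum at most $Cm^2$ at every point. By Fubini's theorem, for measurable $D\subset\Omega$ and $w\le m^2$,
\[
\frac1{m^2}\int_{m^2}^{2m^2}\|\chi_DE(w)\|_\HS^2\,d\Lambda\le Cw|D| .
\]
Use this with $D=\Omega$ and with $D=S$. By Chebyshev's inequality we can fix $\Lambda$ so that
\[
\operatorname{rank}E((1+C_1)W)\le CW,\qquad\|\chi_SE(\eps^{-4/3}W)\|_\HS^2\le C\eps^{8/3}W .\tag{2.7}
\]

{\bf Lemma 2.4.} {\it Let $|\xi|_\infty\le W$, and let $h=q_{\xi'}$ with $|\xi'|_\infty\le1$. Then}
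\[
\operatorname{rank}E_\xi(W)\le CW,\qquad\|E_\xi(W/\eps)\,h\,E_\xi(W)\|_\HS\le C\eps^{4/3}W^{1/2}.
\]

{\it Proof of Lemma 2.4:} The first bound follows from (2.3), (2.7) and the min-max principle. For $w\ge W$ we have $\|B_0E_\xi(w)\|\le(1+C_1)w$, and hence
\[
\|(I-E(w'))E_\xi(w)\|\le Cw/w'\qquad\text{for all }w'>0 .\tag{2.8}
\]

Write $h=h_0+h_1$, where $h_0$ comes from $\xi_0'$. Then $|h_0|\le C\chi_S$. With $w'=\eps^{-4/3}W$, (2.7) and (2.8) give
\[
\|h_0E_\xi(W)\|_\HS\le C\|\chi_SE(w')\|_\HS+C(W/w')W^{1/2}\le C\eps^{4/3}W^{1/2}.
\]

Put $E'=E(n/\delta)$ and write
\[
h_1=E'h_1E'+(I-E')h_1E'+h_1(I-E').
\]
By Lemma 2.3, the first term has Hilbert--Schmidt norm at most $C\eps^{3/2}W^{1/2}$. Placed between $E_\xi(W/\eps)$ and $E_\xi(W)$, each of the other two has rank at most $CW$. By (2.8), it then has operator norm at most $CW\delta/(\eps n)\le C\eps^3$. Adding these bounds proves the lemma. \endpf
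\medskip

{\bf Proof of Proposition 2.1.} {\it Step 1: a minimizer.} Define
\[
G(s)=\frac{(W-|s|)_+^2}{2W},\qquad F(\xi)=\tr G(B_\xi).
\]
Let $p=\log m$. The vector $\xi$ has $O(m^2)$ entries, so its $\ell^p$ norm satisfies $|\xi|_\infty\le|\xi|_p\le C|\xi|_\infty$. Let $\xi$ minimize the continuous function
\[
F(\xi)+\frac\eps p|\xi|_p^2\qquad\text{on the ball }|\xi|_p\le W .\tag{2.9}
\]

We first show that $\xi$ lies well inside the ball. Along any segment in the ball with direction $\xi'$, the eigenvalues $\beta_j$ and real orthonormal eigenfunctions $\phi_j$ can be arranged in analytic branches \cite[Chapter VII]{Ka}. With $h=q_{\xi'}$ and $h_{ij}=\langle h\phi_i,\phi_j\rangle$, we have, away from isolated crossings,
\[
\dot\beta_j=h_{jj},\qquad\ddot\beta_j=2\sum_{i:\,\beta_i\ne\beta_j}\frac{h_{ij}^2}{\beta_j-\beta_i}.\tag{2.10}
\]
Since $G$ is $1$-Lipschitz, the Cauchy--Schwarz inequality and Lemma 2.4 give
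\[
|\dot F|\le\sum_{|\beta_j|\le W}|h_{jj}|\le C\eps^{4/3}W|\xi'|_\infty
\]
almost everywhere. Comparing the minimizer with $0$, we find $(\eps/p)|\xi|_p^2\le C\eps^{4/3}W|\xi|_p$. Hence
\[
|\xi|_p\le Cp\,\eps^{1/3}W\le W/2 .\tag{2.11}
\]

{\it Step 2: a bound for the second derivative.} Let $\beta$ be the smallest positive eigenvalue of $B_\xi$, with real normalized eigenfunction $\phi$. Let $k$ be the number of nonpositive eigenvalues. Our aim is to prove
\[
\beta\ge\frac1{C\eps}.\tag{2.12}
\]
We may assume $\beta\le W/2$. Take $\xi'$ from Lemma 2.2, and put $h=q_{\xi'}$. For $|t|\le1/\eps$, let $\beta_1(t)\le\beta_2(t)\le\cdots$ be the eigenvalues of $B_{\xi+t\xi'}$. Since $1/\eps=o(W)$, (2.11) shows that $\xi+t\xi'$ stays in the ball, and $|\beta_{k+1}(t)|<W$.

Write $G(s)=G_0(s)+2\min(s,0)$. Then $G_0$ is convex and $C^1$. Its derivative is $-2$ for $s\le-W$, is $s/W-1$ for $|s|\le W$, and is $0$ for $s\ge W$. For $l\in\{k,k+1\}$ put
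\[
F_l(t)=\sum_jG_0(\beta_j(t))+2\sum_{j\le l}\beta_j(t).
\]
Both sums are finite, and
\[
F(\xi+t\xi')\le F_l(t),\qquad F_k(0)=F(\xi),\qquad F_{k+1}(0)=F(\xi)+2\beta .\tag{2.13}
\]

Let $g_j=G_0'(\beta_j)+2$ for $j\le l$, and $g_j=G_0'(\beta_j)$ for $j>l$. By (2.10), outside a finite set of $t$,
\[
F_l''\le\frac1W\sum_{|\beta_j|\le W}h_{jj}^2+\sum_{\beta_i\ne\beta_j}\frac{g_i-g_j}{\beta_i-\beta_j}\,h_{ij}^2 .
\]
If $i\le l<j$, then $g_i\ge0\ge g_j$. So the pairs on opposite sides of $l$ contribute nonpositive terms.

Consider a pair on the same side of $l$. Since $\beta_l<W$ and $\beta_{l+1}>-W$, its quotient vanishes unless one of the two eigenvalues, say $\beta_i$, lies in $(-W,W)$. In that case the quotient is at most
\[
\min\Big\{\frac1W,\frac2{|\beta_i-\beta_j|}\Big\}\le\frac6{W+|\beta_j|}.
\]
Separating the indices with $|\beta_j|\le W/\eps$ from the others, and using Lemma 2.4, we obtain
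\[
F_l''\le C\sum_{|\beta_i|\le W}\sum_j\frac{h_{ij}^2}{W+|\beta_j|}
\le\frac CW\,\eps^{8/3}W+\frac{C\eps}W\,\|h\|_\infty^2W\le C\eps .
\]
The first sum in $F_l$ is $C^1$ in $t$, as one sees from the analytic branches. The second is concave, by Ky Fan's minimum principle. So $F_l'$ can only jump downwards, and there is a constant $C_2$ such that
\[
F_l(t)-C_2\eps t^2\ \text{ is concave for }|t|\le1/\eps .\tag{2.14}
\]

{\it Step 3: the gap.} The first $k$ eigenvalues are separated from the others at $t=0$. Hence $F_k$ has a derivative $D$ there. Apply Ky Fan's principle to the span of $\phi$ and the first $k$ eigenfunctions of $B_\xi$. This gives
\[
F_{k+1}(t)\le F_{k+1}(0)+t\big(D+2\langle h\phi,\phi\rangle\big)+o(|t|).
\]
By (2.14) and Lemma 2.2, for $0\le t\le1/\eps$,
\[
F_k(t)\le F_k(0)+tD+C_2\eps t^2,\qquad
F_{k+1}(-t)\le F_{k+1}(0)-t(D+2\gamma)+C_2\eps t^2 .
\]
Add these inequalities and use (2.13):
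\[
F(\xi+t\xi')+F(\xi-t\xi')-2F(\xi)\le2\beta-2\gamma t+2C_2\eps t^2 .
\]
For $p\ge2$, the uniform smoothness inequality for $\ell^p$ (see \cite{BCL}) reads
\[
|\xi+t\xi'|_p^2+|\xi-t\xi'|_p^2-2|\xi|_p^2\le2(p-1)t^2|\xi'|_p^2 .
\]
Since $\xi$ minimizes (2.9) and $|\xi'|_p\le C$, we conclude that
\[
0\le2\beta-2\gamma t+C_3\eps t^2
\]
for some constant $C_3\ge1$. The choice $t=\gamma/(C_3\eps)$ yields $\beta\ge\gamma^2/(2C_3\eps)$. This proves (2.12).

{\it Step 4: return to the conductivity.} Put $s=1+r_\xi/\Lambda$ and $\sigma=s^2$. By (2.1) and (2.3), $\sigma$ satisfies the bounds in the proposition.

Suppose that $v\ne0$ is a Dirichlet eigenfunction with $-\dv(\sigma a\nabla v)=(\Lambda+b)v$ and $0\le b\le W$. The function $z=sv\in H^1_0(\Omega)$ satisfies
\[
Az-\frac{As}s\,z-\frac{\Lambda+b}{s^2}\,z=0 .
\]
We have $|r_\xi|+\Lambda^{-1}|Ar_\xi|\le CW$, and so
\[
-\frac{As}s-\frac{\Lambda+b}{s^2}=-\Lambda-b+q_\xi+O(W^2/\Lambda).
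\]
Thus $\|(B_\xi-b)z\|\le CW^2\Lambda^{-1}\|z\|$, and $W^2/\Lambda\to0$. For large $m$, $b$ is therefore within $1/2$ of the spectrum of $B_\xi$. By (2.12), this excludes $1\le b\le n^\kappa/C$ for a suitable $C$. \endpf

\section{Large perturbation}

Assume that $L_0$ has large gaps, and let $|e|\le M$. Choose $K$ such that
\[
\lambda_{K+1}-\lambda_K\ge2M,\qquad\Lambda:=\tfrac12(\lambda_K+\lambda_{K+1})\ge2 .
\]
Write $P=P_K$, $P^\perp=I-P$ and $J=P^\perp-P$. We use the quadratic form familiar from the theory of inertial manifolds \cite{MS,Ze},
\[
V(v)=\langle v,Jv\rangle=\|P^\perp v\|^2-\|Pv\|^2 .
\]
Since $J(L_0-\Lambda)=|L_0-\Lambda|\ge M$, testing $v_t+L_0v+ev=g$ with $Jv$ gives
\[
\frac d{dt}V(v)+2\Lambda V(v)\le2\|g\|\,\|v\| .\tag{3.1}
\]

{\bf Proof of Theorem 1.2.} Suppose that $u=Pu$ and
\[
v_t+L_0v+ev=g+\chi_{(0,\tau)}u,\qquad Pv(0)=0,\qquad v(0)=v(T).\tag{3.2}
\]
Put $A_1=\|v(0)\|$, $A_2=\tau\|u\|$ and $\Gamma=\|g\|_{L^2(Q)}$. By Duhamel's formula and the energy estimate on $(0,\tau)$,
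\[
v(\tau)=\ee^{-\tau L_0}v(0)+\tau u+\zeta,\qquad\|\zeta\|\le C_0\tau(A_1+A_2)+C_0\Gamma ,
\]
where $C_0$ depends only on $L_0,\Omega,M,K$. The first term lies in the range of $P^\perp$ and has norm at most $A_1$. Hence
\[
V(v(\tau))\le A_1^2-A_2^2+2(A_1+A_2)\|\zeta\|+\|\zeta\|^2\le2A_1^2-\tfrac12A_2^2+C\Gamma^2,
\]
provided $\tau\le1/2$ is small in terms of $C_0$. We fix such a $\tau$. It does not depend on $T$ or $e$.

Let $\vartheta=\ee^{-2\Lambda(T-\tau)}$. Since $T\ge1$, we have $\vartheta\le1/4$. Integrate (3.1) over $(\tau,T)$, and use $\sup\|v\|\le C_T(A_1+A_2+\Gamma)$. This gives
\[
A_1^2=V(v(T))\le\vartheta\big(2A_1^2-\tfrac12A_2^2\big)+C_T\Gamma(A_1+A_2+\Gamma).
\]
It follows that
\[
A_1+A_2\le C(L_0,\Omega,M,T)\,\Gamma .\tag{3.3}
\]

For $z\in L^2(\Omega)$, solve the differential equation in (3.2) with $g=0$, $v(0)=P^\perp z$ and $u=Pz$. The map $z\mapsto v(0)-v(T)$ is the identity plus a compact operator. It is injective by (3.3), and therefore bijective. By linearity, (1.3) has exactly one solution for all $f$ and $d$.

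Finally, $v=y-y_0$ satisfies (3.2) with $g=-ey_0$. So (3.3) and the energy estimate give (1.4). \endpf
\medskip

{\bf Proof of Theorem 1.3.} Let $\Lambda$ be the midpoint of a gap $\lambda_{K+1}-\lambda_K=2H$, with $H\ge\max\{2M,1/T\}$. Define $J$ and $V$ as above. Put $B=L_0-\Lambda$, $\widetilde U=\ee^{\Lambda T}U$ and $\widetilde U_0=\ee^{-TB}$.

Fix $z\in{\bf C}$ with $|z|=1$. Let $y$ solve $y_t+By+ey=0$, and put $g=y(0)-zy(T)$. Let $y^0$ solve $y^0_t+By^0=0$ with $y^0(0)-zy^0(T)=g$. The difference $w=y-y^0$ satisfies
\[
w_t+Bw=-ey,\qquad w(0)=zw(T).
\]
Every eigenvalue of $B$ has modulus at least $H$, and $HT\ge1$. Solving the scalar equations for the Fourier coefficients, we get, with an absolute constant $C$,
\[
\|y^0\|_{L^2(Q)}\le CH^{-1/2}\|g\|,\qquad\|w(0)\|\le CH^{-1/2}\|ey\|_{L^2(Q)}.
\]
Test the equation for $w$ with $Jw$ and take real parts. Since $V(w(0))=V(w(T))$, this gives $H\|w\|_{L^2(Q)}\le M\|y\|_{L^2(Q)}$. Hence $\|y\|_{L^2(Q)}\le2\|y^0\|_{L^2(Q)}$, and
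\[
\|y(0)-y^0(0)\|\le CMH^{-1}\|g\| .
\]

In particular $I-z\widetilde U$ is injective. It is invertible because $U$ is compact, and
\[
\|(I-z\widetilde U)^{-1}-(I-z\widetilde U_0)^{-1}\|\le CM/H .
\]
The averages of these two resolvents over $|z|=1$ are $I-\Pi$ and $I-P_K$, where $\Pi$ is the Riesz projection of $U$ for $\{|z|>\ee^{-\Lambda T}\}$. Thus $\|\Pi-P_K\|\le CM/H$.

Let $H\to\infty$ along a sequence of gaps. The resulting projections $\Pi_i$ converge strongly to $I$, which proves completeness. If a solution decays faster than every exponential, then $\Pi_iy(0)=0$ for all $i$, and so $y(0)=0$. \endpf

\section{An example}

We show that no time-independent control, even one from all of $L^2(\Omega)$, restores periodicity for every bounded $e$.

Let $\Omega$ be the unit disc, with polar coordinates $(r,\varphi)$, and let $L_0=-\Delta$. The unperturbed system has a periodic solution for every $f$. On the functions satisfying $v(-x)=-v(x)$, the lowest eigenvalue of $L_0$ is double. Its eigenfunctions have the form $v_1(r)\cos\varphi$ and $v_1(r)\sin\varphi$. The perturbation $sx_1^2$ splits this eigenvalue to first order. So, for a small $s>0$, the operator $-\Delta+sx_1^2$ has a simple lowest eigenvalue on the odd functions.

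The operator $\partial_\varphi$ is real, preserves oddness and is bounded relative to $-\Delta$. For small $\nu>0$, the simple eigenvalue therefore continues to a real eigenvalue $\mu$ of $-\Delta+sx_1^2+\nu\partial_\varphi$, with a real odd eigenfunction $\Psi$. Put $T=2\pi/\nu$ and
\[
\psi(r,\varphi,t)=\Psi(r,\varphi-\nu t),\qquad e(r,\varphi,t)=sr^2\cos^2(\varphi-\nu t)-\mu .
\]
Then $\psi$ is a periodic solution of $-\psi_t+L_0\psi+e\psi=0$. Since $\Psi$ is odd, $\int_0^T\psi\,dt=0$.

Take $f=\psi$. If $y$ were a periodic solution with right-hand side $f+u(x)$, testing with $\psi$ would give
\[
0=\int_Q(f+u)\psi=\int_Q\psi^2,
\]
which is false.

\section{Local stabilization}

We use two uniqueness theorems for solutions of $v_t+L_0v+ev=0$ with the Dirichlet condition, under (I) and (II). First, if $t_0>0$ and $v(\cdot,t_0)$ vanishes on a nonempty open subset of $\Omega$, then $v(\cdot,t_0)=0$ in $\Omega$ \cite{EFV}. Second, $v(\cdot,t_0)=0$ implies $v(\cdot,0)=0$ \cite{LM}.

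\medskip
{\bf Proof of Theorem 1.4.} Let ${\cal N}(e,T)$ be the finite dimensional space of solutions of
\[
-\psi_t+L_0\psi+e\psi=0\ \text{ in }Q,\qquad\psi=0\ \text{ on }\Sigma,\qquad\psi(0)=\psi(T).\tag{5.1}
\]
By the Fredholm alternative, (1.5) has a periodic solution exactly when its right-hand side is orthogonal to ${\cal N}(e,T)$. It therefore suffices to find an integer $K\ge2$ such that, for all $T\ge1$, $|e|\le M$ and $\psi\in{\cal N}(e,T)$,
\[
\int_0^{1/K}\!\!\int_\omega\psi X_j\,dx\,dt=0\ \text{ for all }j\le K\qquad\Longrightarrow\qquad\psi=0 .\tag{5.2}
\]
Indeed, with $\tau=1/K$ the controls then produce every linear functional on ${\cal N}(e,T)$.

Let $P$, $\Lambda$ and $V$ be as in (3.1). They do not depend on $T$ or $e$. Extend $\psi\in{\cal N}(e,T)$ periodically, and apply (3.1) in reversed time over one period. We obtain $V(\psi(t))\le\ee^{-2\Lambda T}V(\psi(t))$. Hence $V(\psi(t))\le0$, that is,
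\[
\|P\psi(t)\|^2\ge\tfrac12\|\psi(t)\|^2\qquad\text{for all }t .\tag{5.3}
\]

Suppose that (5.2) fails for every $K$, with data $T_K$, $e_K$ and $\psi_K\ne0$. A nonzero periodic solution cannot vanish identically at any time, so we may assume $\|\psi_K(1)\|=1$. Restrict to $0\le t\le1$. By parabolic smoothing, along a subsequence we have:
\begin{itemize}
\item $e_K\to e$ weakly-$*$ in $L^\infty(\Omega\times(0,1))$;
\item $\psi_K(1)\to\psi_1$ weakly in $L^2(\Omega)$;
\item $\psi_K\to\psi$ strongly in $L^2(\Omega\times(0,1))$ and in $C([0,1/2];L^2(\Omega))$.
\end{itemize}
The limit solves the differential equation in (5.1) on $(0,1)$, with the Dirichlet condition and $\psi(1)=\psi_1$. Since $P$ has finite rank, (5.3) gives $\psi_1\ne0$.

Multiply the integrals in (5.2) by $K$ and pass to the limit. We find $\int_\omega\psi(x,0)X_j\,dx=0$ for every $j$, so $\psi(\cdot,0)=0$ on $\omega$. The two uniqueness theorems, applied to $\psi(x,1-t)$, give $\psi_1=0$. This contradiction proves (5.2). \endpf

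\end{document}
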